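# A SHORT PROOF THAT LP RELAXATIONS OF SOME NP-HARD PROBLEMS ARE AS HARD AS ANY LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Průša and Werner proved that, on a random access machine and with sparse encoding, linear programming (LP) reduces in nearly linear time to the LP relaxations of nine classical NP-hard problems. For set cover, set packing, facility location, maximum satisfiability, maximum independent set (clique relaxation), and multiway cut, the input is encoded in the optimal set of the relaxation. For exact set cover, three-dimensional matching, and constraint satisfaction, it is encoded in the feasible set, and objective values are preserved. We give a shorter, self-contained proof of the whole theorem, including its unweighted cases and its polyhedral form. The proof passes through 0-1 systems whose variables have three colors, with no color repeated in an equation. One matching instance built from such a system handles seven of the relaxations, and its variable–equation incidence graph handles the other two. The same constructions yield P-completeness.

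**Key words.** linear programming relaxation, nearly linear-time reduction, three-dimensional matching, multiway cut, universality, P-completeness

**AMS subject classifications.** 52B12, 68Q17, 90C05, 90C27

## 1. Introduction.

The LP relaxation of a combinatorial problem looks far more special than a general linear program, which raises the hope of a faster, dedicated solver. Průša and Werner [11] showed that for many classical problems such a solver would also speed up general linear programming. They gave nearly linear-time reductions of two types. A *weak* reduction represents the input by the solutions of the relaxation that attain a threshold. A *strong* reduction represents it by all feasible solutions.

Their proof normalizes the input in several rounds and then treats the relaxations largely one at a time. Unweighted independent set needs a divisibility lemma and a family of auxiliary bipartite graphs. Multiway cut needs three weighted gadgets and rules for composing them. We show that this work can be avoided by choosing the intermediate problem differently. Our proof has three ingredients.

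1. The input is written as a list of additions $u+v=w$. The vertex bound needed for scaling is then immediate, since every row has $\ell_1$-norm at most 3.

2. Six equations per variable turn the additions into a 0-1 system with *properly 3-colored variables*. Multiway cut and constraint satisfaction are read off from the incidence graph of this system.

3. A circulant array per equation turns the colored system into a three-dimensional matching instance. Its matrix has three ones per column, and every clique of its conflict graph lies in one row. The other seven relaxations use this matrix as it stands.

The theorem is due to [11], which extends [9, 10], and several devices are borrowed. Binary expansion of coefficients goes back to Itai [6] and De Loera and Onn [2]. Ding, Kyng, and Zhang [3] later made Itai's reduction to two-commodity flow nearly linear for polynomially bounded integer data. The removal of denominators and the chain that produces the scale follow [11, section 3]. Our matching instance combines the cyclic linking of occurrences, known from [5], [2], and [11, section 5.2], with the parallel copies of an equation in [11, section 4.2]. The summation arguments of sections 4.1–4.3, the encoding of linear terms by terminal edges, and the binary relation of section 5.2 are also adapted from [11]. To our knowledge, the new elements are the use of the coloring, the single instance serving seven problems, and the penalty (10) that replaces the multiway cut gadgets.

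No result of these papers is used as a black box. The main results rely only on LP duality and elementary facts about vertices of polyhedra [12].

## 2. Overview.

This section states the reductions and derives the main results from them. The constructions follow in sections 3–5.

### 2.1. Assumptions.

As in [11], we work on a random access machine, and instances are stored as lists of nonzero coefficients with their indices. For an instance with $m$ constraints and $n$ variables, put
$$
L=m+n+\sum_{p/q}\lceil\log_2(|p|q+1)\rceil ,
$$
where the sum runs over its nonzero coefficients $p/q$, with $p\in\mathbb Z$ and $q\in\mathbb N$. Under the convention of [11] that the input has no zero rows or columns, $L$ is at most a constant times the encoding length. *Nearly linear* means $O(L\log^kL)$ for a fixed $k$.

An *LFE instance* is a rational system $Ax=b$, $x\ge0$. Its solution set $P$ is a polyhedron in *standard form*, and $\operatorname{ext}P$ denotes the set of its vertices. If $P$ is nonempty then it has a vertex, and every linear function bounded below on $P$ attains its minimum at a vertex. A *coordinate projection* keeps some coordinates, in a specified order, and drops the others.

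### 2.2. Easy reductions.

THEOREM 2.1. *From a rational linear program $\min\{c^Tx\mid Ax\le b\}$ one can construct in linear time two LFE instances, with solution sets $P_1$ and $P_2$ and with variables including $x^\pm$ and $z^\pm$, that have the following properties. Each is feasible iff the program is feasible and bounded. In that case $x=x^+-x^-$ maps $P_1$ onto the feasible set and $P_2$ onto the optimal set of the program, and $z^+-z^-=c^Tx$ on both.*

*Proof.* Write $x=x^+-x^-$ and define $P_1$ by
$$
Ax+u=b,\qquad A^T\lambda=-c,\qquad z^+-z^-=c^Tx,\qquad x^\pm,z^\pm,u,\lambda\ge0 .
$$
To define $P_2$, add the equation $z^+-z^-=-b^T\lambda$. The first system expresses primal and dual feasibility, and the added equation equates the two objectives. The claims follow from LP duality. ∎

### 2.3. Reduction to an intermediate form.

A *literal* is a variable $x$ or its complement $\bar x=1-x$. A *literal system* has variables ranging over $[0,1]$, and each of its equations says that a sum of one, two, or three literals equals 1. A literal may be repeated within an equation.

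THEOREM 2.2. *From an LFE instance with solution set $P$ one can construct in nearly linear time a literal system with $O(L)$ variables and equations, a coordinate projection $\pi$, and a scale $\sigma=2^{-B}$ with $B=O(L)$, such that the solution set $R$ of the literal system satisfies*
$$
\operatorname{ext}P\subseteq\pi(R)/\sigma\subseteq P. \tag{1}
$$

*Proof.* See section 3.1. ∎

### 2.4. Reduction to LP relaxations.

The relaxations below are those considered in [11]. Each is recalled where it is treated.

THEOREM 2.3. *Consider the LP relaxation of set cover, set packing, uncapacitated facility location, maximum satisfiability, maximum independent set (with clique inequalities), or multiway cut. From a literal system with solution set $R$ one can construct in linear time an instance of this relaxation, a threshold $t$, and a coordinate projection $\pi$ such that no feasible solution has a value better than $t$, and $R=\pi(Q)$, where $Q$ is the set of feasible solutions of value $t$. For set cover, set packing, and independent set, unit weights suffice.*

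*Proof.* See section 4. ∎

THEOREM 2.4. *Consider the LP relaxation of exact set cover, three-dimensional matching, or binary constraint satisfaction. From a literal system with solution set $R$ one can construct in linear time an instance of this relaxation and a coordinate projection $\pi$ such that $R=\pi(Q)$, where $Q$ is the feasible set of the instance.*

*Proof.* See section 5. ∎

### 2.5. Main results.

In the following corollaries, $Q$ has the meaning given in Theorem 2.3 or Theorem 2.4, according to the relaxation.

COROLLARY 2.5. *For each of the nine relaxations, from an LFE instance with solution set $P$ one can construct in nearly linear time an instance of the relaxation (with its threshold, if any), a coordinate projection $\pi$, and a scale $0<\sigma\le1$ such that*
$$
\operatorname{ext}P\subseteq\pi(Q)/\sigma\subseteq P. \tag{2}
$$
*In particular, $Q\neq\emptyset$ iff $P\ne\emptyset$. If $P$ is bounded, then $P=\pi(Q)/\sigma$.*

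*Proof.* Compose Theorem 2.2 with Theorem 2.3 or 2.4. A nonempty $P$ has a vertex, which gives the second claim. A bounded $P$ is the convex hull of its vertices, and $\pi(Q)$ is convex, which gives the third. ∎

Thus every nonempty rational polytope in standard form is a scaled coordinate projection of an optimal set (Theorem 2.3) or a feasible set (Theorem 2.4) of each relaxation.

COROLLARY 2.6. *Linear programming reduces in nearly linear time to each relaxation of Theorem 2.3. The input program is feasible and bounded iff the threshold is attained. In that case every optimal solution of the relaxation gives an optimal solution of the input by a coordinate projection, a scaling, and the map $x=x^+-x^-$.*

*Proof.* Apply Corollary 2.5 to the set $P_2$ of Theorem 2.1. ∎

COROLLARY 2.7. *Linear programming reduces in nearly linear time to linear optimization over each relaxation of Theorem 2.4. The input program is feasible and bounded iff the relaxation is feasible. In that case the optimal values agree, and every feasible solution of the relaxation gives, by maps of the same kind, a feasible solution of the input with the same objective value.*

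*Proof.* Apply Corollary 2.5 to $P_1$. Give the two coordinates of $Q$ that represent $z^+$ and $z^-$ the costs $1/\sigma$ and $-1/\sigma$, and give all others cost zero. These costs take $O(L)$ bits in total. The second inclusion in (2) shows that feasibility and objective values are preserved. If $P_1\neq\emptyset$, then $z^+-z^-$ attains its minimum over $P_1$ at a vertex, so the first inclusion shows that the optimal values agree. ∎

## 3. Reduction to intermediate forms.

We prove Theorem 2.2 and then bring literal systems into the two forms used in sections 4 and 5.

### 3.1. Additions.

*Proof of Theorem 2.2.* Put $a_{i0}=-b_i$ and introduce a variable $x_0$. The input equations become $x_0=1$ and $\sum_{j=0}^na_{ij}x_j=0$ for all $i$.

An *addition* is an equation $u+v=w$ in nonnegative variables, not necessarily distinct. The addition $o+o=o$ forces $o=0$, after which $u+o=v$ equates $u$ and $v$. For an integer $k\ge1$, doubling and adding along the binary digits of $k$ produces a variable equal to $ku$ with at most $2\log_2k$ additions.

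For each nonzero $a_{ij}=p/q$, take a new variable $y_{ij}$, produce $qy_{ij}$ and $|p|x_j$, and equate them. Then $y_{ij}=|a_{ij}|x_j$. For each $i$, add up the $y_{ij}$ with $a_{ij}>0$, starting from $o$. Do the same for those with $a_{ij}<0$, and equate the two sums.

Together with $x_0=1$, this gives $N=O(L)$ equations. Let $P'$ be their set of nonnegative solutions. Every new variable is forced to equal a fixed nonnegative linear combination of $x_0,\dots,x_n$. Hence the projection onto $x_1,\dots,x_n$ is an affine bijection from $P'$ to $P$, and it maps vertices onto vertices.

The extended matrix of these $N$ equations is integral, and its rows have $\ell_1$-norm at most 3. The absolute value of a determinant is at most the product of the $\ell_1$-norms of its rows, so all minors are at most $3^N$ in absolute value. By Cramer's rule, each nonzero coordinate of a vertex of $P'$ is, up to sign, a quotient of two nonzero minors. It is therefore at most $3^N\le2^B$, where $B=2N$.

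Now replace the equation $x_0=1$ by
$$
x_0+x_0=w_1,\quad w_1+w_1=w_2,\quad\dots,\quad w_{B-1}+w_{B-1}=w_B,\quad w_B=1 .
$$
This forces $x_0=\sigma=2^{-B}$ and $w_k=2^{k-B}\le1$. Additions are homogeneous, so the old variables now range over $\sigma P'$, whose vertices lie in the unit cube. Restrict all variables to $[0,1]$, which retains these vertices, and write each addition as $u+v+\bar w=1$. The result is a literal system satisfying (1).

After grouping the coefficients by rows, the construction reads each binary digit once and writes $O(L)$ indices of $O(\log L)$ bits. It therefore takes nearly linear time. ∎

### 3.2. Colors.

We use the colors $1,2,3$, with arithmetic modulo 3. A *colored system* is a system
$$
\sum_{i\in s}x_i=1\quad(s\in S),\qquad x_i\ge0\quad(i\in I), \tag{3}
$$
together with a map $\gamma\colon I\to\{1,2,3\}$ that is injective on every $s\in S$. Here $S$ is a list of nonempty subsets of $I$ that covers $I$. In particular, $|s|\le3$ for all $s$, and $x_i\le1$ in every solution.

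LEMMA 3.1. *The solution set of a literal system is a coordinate projection of the solution set of a colored system, which can be constructed in linear time.*

*Proof.* For each variable $x$ and color $k$, introduce two nonnegative variables $x^{(k)}$ and $\bar x^{(k)}$ of color $k$. Impose the six equations
$$
x^{(k)}+\bar x^{(l)}=1\qquad(k\ne l).
$$
If $k\ne k'$ and $l$ is the third color, then $x^{(k)}=1-\bar x^{(l)}=x^{(k')}$. So the solutions are exactly $x^{(k)}=x$ and $\bar x^{(k)}=1-x$ for all $k$, with $x\in[0,1]$. In each equation of the literal system, replace the $k$th literal by its copy of color $k$. Project onto the variables $x^{(1)}$. ∎

It thus suffices to prove Theorems 2.3 and 2.4 for colored systems.

A colored system has a geometric reading. Let $\Delta\subset\mathbb R^3$ be the probability simplex, with vertices $\chi_1,\chi_2,\chi_3$. Suppose that points $p_u\in\Delta$, for $u\in I\cup S$, satisfy
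$$
p_s(k)=0\quad(s\in S,\ k\notin\gamma(s)),\qquad p_s(\gamma(i))=p_i(\gamma(i))\quad(i\in s\in S). \tag{4}
$$
Then $x_i=p_i(\gamma(i))$ solves (3), because the coordinates of each $p_s$ sum to 1. Conversely, every solution $x$ of (3) arises in this way from the points
$$
p_i=x_i\chi_{\gamma(i)}+(1-x_i)\chi_{\gamma(i)-1},\qquad p_s=\sum_{i\in s}x_i\chi_{\gamma(i)}. \tag{5}
$$

### 3.3. Triples.

For a set of triples $E\subseteq V^3$, let $M$ be the 0-1 matrix with rows $(d,v)\in\{1,2,3\}\times V$ and columns $e\in E$ that has a 1 where the $d$th coordinate of $e$ is $v$. Every column has exactly three ones, so
$$
1^TMy=3\cdot1^Ty . \tag{6}
$$
We call the support of a row a *block*. Two distinct triples *conflict* if they agree in some coordinate, that is, if they share a block.

LEMMA 3.2. *From a colored system one can construct in linear time a set $E\subseteq V^3$ such that*

(a) *the solution set of* (3) *is a coordinate projection of $\{y\mid My=1,\ y\ge0\}$;*

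(b) *every block has one, two, or three triples, and every set of pairwise conflicting triples lies in a block.*

*Proof.* Number the variables of each $s\in S$ by the residues modulo $|s|$, and let $i(s,a)$ be the variable numbered $a$. Let $V$ be the set of all these *occurrences* $(s,a)$. Let $\rho$ be a permutation of $V$ that has, for each variable, one cycle through its occurrences.

For each $v=(s,a)$ and each residue $r$ modulo $|s|$, put into $E$ the triple
$$
e(v,r)=\begin{cases}(v,\ (s,0),\ \rho(v))&\text{if }r=0,\\ (v,\ (s,r),\ v)&\text{if }r\ne0.\end{cases}
$$
These triples are distinct, and there are at most $9|S|$ of them. Writing $y_{v,r}$ for the variable of $e(v,r)$, the system $My=1$ reads
$$
\sum_ry_{v,r}=1\qquad(v\in V), \tag{7}
$$
$$
\sum_ay_{(s,a),r}=1\qquad((s,r)\in V), \tag{8}
$$
$$
y_{\rho^{-1}(v),0}+\sum_{r\ne0}y_{v,r}=1\qquad(v\in V). \tag{9}
$$

(a) By (7) and (9), $y_{v,0}$ takes the same value $x_i$ at all occurrences $v$ of a variable $i$. Then (8) with $r=0$ says that $x$ solves (3). Conversely, given a solution $x$, put
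$$
y_{(s,a),r}=x_{i(s,a+r)}.
$$
Each equation in (7) and (8) becomes an equation of (3). Since $y_{v,0}=x_{i(v)}=y_{\rho^{-1}(v),0}$, equations (9) reduce to (7). The required projection keeps $y_{v,0}$ for one occurrence $v$ of each variable.

(b) Each equation in (7)–(9) has $|s|$ terms for some $s\in S$. Say that $e(v,r)$ *belongs to* the variable $i(v)$. Two triples that agree in the first or third coordinate belong to the same variable. Two distinct triples that agree in the second coordinate belong to different variables.

Let $K$ be a set of pairwise conflicting triples. Suppose first that some $e,f\in K$ belong to different variables, so that they agree in the second coordinate. Any other member of $K$ differs in its variable from $e$ or from $f$, and so it has the same second coordinate.

Otherwise, any two members of $K$ agree in the first or third coordinate. If all agree in the first, we are done. If $e,f\in K$ differ in the first, they agree in the third. Any other member differs in the first coordinate from $e$ or from $f$, and so it has the same third coordinate. ∎

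*Example* 3.3. For the equation $x_1+x_2+x_3=1$, the array $(y_{(s,a),r})$ used in part (a) is
$$
\begin{pmatrix}x_1&x_2&x_3\\x_2&x_3&x_1\\x_3&x_1&x_2\end{pmatrix}.
$$
Equations (7) and (8) fix its row and column sums. Equations (9) tie its first column to the other occurrences of the three variables.

## 4. Weak reductions to LP relaxations.

This section proves Theorem 2.3. In sections 4.1–4.4, $M$ is the matrix from Lemma 3.2. By part (a) of that lemma, it suffices to show that the threshold is never beaten and that the solutions attaining it project onto $\{y\mid My=1,\ y\ge0\}$. Each instance is written down in linear time.

### 4.1. Set cover and set packing.

Regard the rows of $M$ as elements and its columns as three-element sets of unit weight. The two relaxations are
$$
\min\{1^Ty\mid My\ge1,\ y\ge0\},\qquad\max\{1^Ty\mid My\le1,\ y\ge0\}.
$$
By (6), $1^Ty-|V|=\frac13\,1^T(My-1)$. Hence $t=|V|$ is a lower bound for the first and an upper bound for the second. In either case a feasible $y$ attains it iff $My=1$.

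### 4.2. Facility location.

The relaxation has an opening variable $y_e\ge0$ for each facility $e$ and a connection variable $x_{eh}$ for each allowed pair of a facility $e$ and a city $h$. It minimizes the total opening and connection cost subject to $\sum_ex_{eh}=1$ and $0\le x_{eh}\le y_e$.

Take the columns of $M$ as facilities, its rows as cities, and its ones as allowed pairs. Let opening cost 1 and connecting cost 0. Feasibility implies $My\ge1$. By section 4.1, the objective $1^Ty$ is at least $t=|V|$, with equality only if $My=1$. Conversely, if $My=1$ and $y\ge0$, then $x_{eh}=y_e$ completes $y$ to a feasible solution of value $t$.

### 4.3. Maximum satisfiability.

The relaxation has a variable $y_e\in[0,1]$ for each Boolean variable and a variable $z_j\in[0,1]$ for each clause. It requires $z_j$ to be at most the sum of the literals of clause $j$, evaluated at $y$, and it maximizes the weighted sum of the $z_j$. As in [11], clauses may repeat.

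Take one Boolean variable per triple. The clauses are the disjunction of each block and the negation of each variable, all of weight 1. By (6), the best value for a given $y$ is
$$
\sum_h\min\{1,(My)_h\}+\sum_e(1-y_e)=|E|+\sum_h\varphi\big((My)_h\big),
$$
where $h$ runs over the $3|V|$ rows and $\varphi(\tau)=\min\{1,\tau\}-\tau/3$. The function $\varphi$ attains its maximum $2/3$ only at $\tau=1$. So the value is at most $t=|E|+2|V|$, and $y$ extends to a solution of value $t$ iff $My=1$. The bounds $y_e\le1$ follow from $My=1$ and $y\ge0$.

### 4.4. Maximum independent set.

For unit weights, the clique relaxation maximizes $1^Ty$ over vectors $y\ge0$ whose sum on every clique is at most 1.

Take the graph on $E$ in which conflicting triples are adjacent. Every block is a clique, and by Lemma 3.2(b) every clique lies in a block. Thus the graph has $O(|V|)$ edges and cliques, and for $y\ge0$ the clique inequalities are equivalent to $My\le1$. The relaxation is the packing program of section 4.1.

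### 4.5. Multiway cut.

For three terminals $1,2,3$ and edge costs $w_{uv}\ge0$, the relaxation of Călinescu, Karloff, and Rabani [1] places each node $u$ at a point $p_u\in\Delta$, with terminal $k$ at $\chi_k$. It minimizes $\sum_{\{u,v\}}\frac12w_{uv}\|p_u-p_v\|_1$.

We work directly with the colored system (3). For a color $k$ and $\delta\in\mathbb R^3$, define
$$
g_k(\delta)=\|\delta\|_1-\delta(k+1)+\delta(k-1). \tag{10}
$$
This function is nonnegative, and it vanishes iff $\delta(k)=0$, $\delta(k+1)\ge0$, and $\delta(k-1)\le0$. For points $p_u\in\Delta$, $u\in I\cup S$, put
$$
F(p)=\sum_{s\in S}\ \sum_{k\notin\gamma(s)}p_s(k)+\sum_{s\in S}\ \sum_{i\in s}g_{\gamma(i)}(p_s-p_i).
$$

Then $F\ge0$, and $F(p)=0$ implies (4). Conversely, $F$ vanishes at the points (5). Indeed, the first sum is zero there. For $i\in s$, $k=\gamma(i)$, and $\delta=p_s-p_i$, we have $\delta(k)=0$ and $\delta(k+1)=p_s(k+1)\ge0$. Since the coordinates of $\delta$ sum to zero, also $\delta(k-1)\le0$. Therefore the zeros of $F$ project, through $x_i=p_i(\gamma(i))$, onto the solutions of (3).

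It remains to realize $F$, up to a constant, as a multiway cut objective. Collecting the linear terms gives
$$
F(p)=\sum_{s\in S}\sum_{i\in s}\|p_s-p_i\|_1+\sum_{u\in I\cup S}\ell_u^Tp_u
$$
for integer vectors $\ell_u$, which one pass over the equations computes. Take $I\cup S$ as the nonterminal nodes, and join $i$ to $s$ at cost 2 whenever $i\in s$. Join each $u\in I\cup S$ to terminal $k$ at cost $w_{uk}=\mu_u-\ell_u(k)\ge0$, where $\mu_u=\max_k\ell_u(k)$. Because $\frac12\|p_u-\chi_k\|_1=1-p_u(k)$, the terminal edges at $u$ contribute
$$
\sum_kw_{uk}(1-p_u(k))=\Big(\sum_kw_{uk}-\mu_u\Big)+\ell_u^Tp_u .
$$
The objective is thus $F+t$, where $t=\sum_u(\sum_kw_{uk}-\mu_u)$. This completes the proof of Theorem 2.3. ∎

## 5. Strong reductions to LP relaxations.

This section proves Theorem 2.4.

### 5.1. Exact set cover and three-dimensional matching.

The relaxation of three-dimensional matching for $E\subseteq V^3$ is the system $My=1$, $y\ge0$. The same system is the relaxation of exact set cover for the sets of section 4.1. Both cases are therefore given by Lemma 3.2(a).

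### 5.2. Constraint satisfaction.

A binary instance consists of a graph, a domain $D$, a set $D_u\subseteq D$ for each node, and a relation $D_{uv}\subseteq D\times D$ for each edge. The relaxation asks for probability distributions $p_u$ supported on $D_u$ and $p_{uv}$ supported on $D_{uv}$, such that $p_{uv}$ has marginals $p_u$ and $p_v$.

Use the graph on $I\cup S$ with an edge $\{i,s\}$ whenever $i\in s$. Set $D=D_i=\{1,2,3\}$ and $D_s=\gamma(s)$. For an edge $\{i,s\}$ with $k=\gamma(i)$, set
$$
D_{is}=\{(\alpha,\beta)\mid\alpha=k\iff\beta=k\}.
$$
Every feasible solution has $p_i(k)=p_{is}(k,k)=p_s(k)$ and hence satisfies (4). Conversely, the points (5) are the marginals of the distributions given by
$$
p_{is}(k,k)=x_i,\qquad p_{is}(k-1,\beta)=p_s(\beta)\quad(\beta\ne k),
$$
with all other entries zero. So the feasible set projects onto the solutions of (3). This completes the proof of Theorem 2.4. ∎

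## 6. P-completeness.

The results of [11] on parallel complexity follow from the same constructions. We use two published facts: evaluating a Boolean circuit of AND and NOT gates on a given input is P-complete under log-space reductions [8], and linear programming is solvable in polynomial time [7]. The encoding of gates is the standard one for linear programs; see [4, 13].

THEOREM 6.1. *Deciding whether a relaxation of Theorem 2.3 attains a given threshold, and whether a relaxation of Theorem 2.4 is feasible, are P-complete under log-space reductions. For the latter relaxations with a linear objective, approximating the optimum within any fixed factor is P-hard.*

*Proof.* Membership in P follows from [7]. Given a circuit, form a literal system with one variable per wire. Encode an input by $x=1$ or $\bar x=1$, and a gate $z=\neg x$ by $x+z=1$. Encode a gate $z=x\wedge y$, using new variables $u,v,w$, by
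$$
z+\bar x+u=1,\qquad z+\bar y+v=1,\qquad u+y+w=1 .
$$
For $x,y\in\{0,1\}$, these equations have a solution in $[0,1]$ iff $z=xy$. By induction, the system is feasible and all its solutions carry the correct wire values.

Requiring the output to be 1 proves hardness of the decision problems. Using the output as the objective instead gives optimal value 0 or 1, and any multiplicative approximation distinguishes the two.

Finally, the constructions of sections 3.2–5 run in logarithmic space. Each output item is described by a constant number of indices. The permutation $\rho$ (next occurrence, cyclically), the vectors $\ell_u$, and the thresholds are obtained by scanning the input with a constant number of counters. ∎

## 7. Comments.

### 7.1. Relation to the original statements.

Corollaries 2.5–2.7 contain the main results of [11], namely its Corollaries 2.8–2.11. Its intermediate theorems are recovered as well. A colored system is an instance of the problem called LFE-BIN3 there, so Theorem 2.2 and Lemma 3.1 give [11, Theorem 2.4]. Conversely, an LFE-BIN3 instance without zero rows or columns becomes a literal system once each equation with right-hand side 0 is replaced by $\bar x=1$ for its variables. Hence Theorems 2.3 and 2.4 give [11, Theorems 2.6 and 2.7].

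### 7.2. The scale.

As in [11], $\sigma$ is in general exponentially small. Dividing every entry of $c$ by $\sigma$ could therefore produce an objective of quadratic length. This is why Theorem 2.1 stores the objective in $z^+$ and $z^-$, leaving only two long costs in Corollary 2.7. That corollary transfers approximation guarantees for exactly feasible solutions. It makes no claim about solutions that violate the constraints slightly.

## REFERENCES

[1] G. Călinescu, H. Karloff, and Y. Rabani, *An improved approximation algorithm for multiway cut*, J. Comput. System Sci., 60 (2000), pp. 564–574.

[2] J. A. De Loera and S. Onn, *All linear and integer programs are slim 3-way transportation programs*, SIAM J. Optim., 17 (2006), pp. 806–821.

[3] M. Ding, R. Kyng, and P. Zhang, *Two-commodity flow is equivalent to linear programming under nearly-linear time reductions*, preprint, arXiv:2201.11587, 2022.

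[4] D. Dobkin, R. J. Lipton, and S. Reiss, *Linear programming is log-space hard for P*, Inform. Process. Lett., 8 (1979), pp. 96–97.

[5] M. R. Garey and D. S. Johnson, *Computers and Intractability*, W. H. Freeman, San Francisco, 1979.

[6] A. Itai, *Two-commodity flow*, J. ACM, 25 (1978), pp. 596–611.

[7] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica, 4 (1984), pp. 373–395.

[8] R. E. Ladner, *The circuit value problem is log space complete for P*, SIGACT News, 7 (1975), pp. 18–20.

[9] D. Průša and T. Werner, *Universality of the local marginal polytope*, IEEE Trans. Pattern Anal. Mach. Intell., 37 (2015), pp. 898–904.

[10] D. Průša and T. Werner, *LP relaxation of the Potts labeling problem is as hard as any linear program*, IEEE Trans. Pattern Anal. Mach. Intell., 39 (2017), pp. 1469–1475.

[11] D. Průša and T. Werner, *Solving LP relaxations of some NP-hard problems is as hard as solving any linear program*, SIAM J. Optim., 29 (2019), pp. 1745–1771.

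[12] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[13] M. Serna, *Approximating linear programming is log-space complete for P*, Inform. Process. Lett., 37 (1991), pp. 233–236.
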